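# The Value of Coordination on Dilute Period-Two Space-time Networks Is a Spin-Glass Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coordinated routing on space-time networks outperforms greedy search in simulations. We ask how much of the delay coordination can remove, and where the gain comes from. We consider $M$ random requests on a random $K$-regular graph with $N$ nodes and fixed $K\ge3$, in the dilute regime $N/\ln^2N\ll M\ll N/\ln N$, and allow a vanishing fraction of the vehicles to be declined. For time period $T=2$, we prove that the minimum delay is given to leading order by an exponential moment of the ground-state energy of the $\pm J$ spin glass on a random **4-regular** graph, whatever the value of $K$. We also find the smallest delay of any rule that fixes paths and timetables irrevocably, one vehicle at a time. It is larger by a constant factor for every positive waiting cost, and greedy search attains it. For the static problem, $T=1$, greedy search already attains the minimum delay to leading order.

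## I. Introduction

Vehicles that share a road network delay each other, and a central planner can hope to remove part of the delay. Yeung [1] studied this possibility for periodic traffic by representing journeys as node-disjoint paths on a space-time network. His message-passing algorithm saved up to 15% of the travel time of multi-start greedy (MSG) search in simulations, and he solved the cavity equations for period $T=2$. This leaves open whether an advantage persists on large networks, and what the time dimension contributes to it.

Static routing has been analyzed by the cavity method [2,3]. In particular, Ref. [2] fitted the excess length of node-disjoint paths by a term cubic in the load. Rigorous work gives the capacity of random graphs [4], and the time needed to schedule given routes [5], up to constant factors. We know of no rigorous determination of the leading term of the delay, which is only a vanishing fraction of the travel time at low load.

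In this paper, we determine that term for $T=1$ and $T=2$, both for the optimum and for greedy search. At $T=2$, two vehicles whose routes meet must pass at opposite parities. Each encounter therefore carries a spin, and the four road segments leaving it act as bonds. A planner can also spend detour length to obtain a less frustrated sample of this spin glass. The answer is thus a large-deviation quantity, of the kind studied in [6].

The proofs borrow interpolation [7], the exchange of the number of candidates for relative entropy [8], the presampling technique for random oracles [9], and Chebyshev bounds on distances [10].

## II. Problem formulation

Let $G$ be a uniformly random $K$-regular graph on $N$ nodes, with $K\geq3$ fixed. Vehicles $\nu=1,\dots,M$ have independent uniform origins $O_\nu$ and destinations $D_\nu$, and arbitrary prescribed starting times. Time is counted modulo $T$. In one step a vehicle crosses a link at cost 1, or waits at a fixed cost $w_s>0$. It leaves the network on arrival. As in [1], a node holds at most one vehicle in each time slot, and two vehicles may cross a link in opposite directions.

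The *route* of a vehicle is its spatial path, which we take to be self-avoiding. This does not affect the optimum to the accuracy considered. For $T=2$, a vehicle that returns to a node can wait there instead. That raises the cost only within distance $w_s$ of a cycle shorter than $w_s$, and with high probability (w.h.p.) there are $O(\ln N)$ such nodes.

Requests can conflict already at their origins, so we call a schedule *admissible* if it serves $M-o(M)$ vehicles. Our lower bounds hold for any prescribed allowance $o(M)$. The *delay* is
$$
\Delta=\sum_{\nu\ \rm served}\big[\text{cost}_\nu-\operatorname{dist}(O_\nu,D_\nu)\big].
$$
Put
$$
b=K-1,\qquad z=b^{-w_s},\qquad \Lambda=\log_bN,\qquad \rho=\frac{M\Lambda}{N},\qquad \mu=\rho\Lambda,
$$
$$
\gamma=\frac{K-2}{KN},\qquad n=\frac{\gamma (M\Lambda)^2}{2}=\frac{K-2}{2K}\rho^2N .
$$
Here $\rho$ is the load, and $n\asymp\mu M$ is the typical number of encounters among independent routes. **Throughout, $\rho\to0$ and $\mu\to\infty$.** The load may vanish arbitrarily slowly.

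Let $\ell$ be the even integer nearest to $(1-\sqrt\rho)\Lambda$, and let $p_m=\gamma m\ell$. Then $p_m\ell\le(1-2/K)\mu$ for $m\le M$, and $\sum_{m<M}p_m\ell=(1+o(1))n$. Appendix C shows that w.h.p.
$$
\sum_\nu|\operatorname{dist}(O_\nu,D_\nu)-\Lambda|=o(n).\tag{1}
$$

We generate $G$ by pairing half-edges uniformly; the result is simple with probability bounded away from zero. All *walks* are nonbacktracking. In the proofs, $\epsilon>0$ is fixed and sent to zero at the end, and the constants in $O(\epsilon\mu)$ and $O(\epsilon n)$ do not depend on it.

## III. Analytical solution

Take a random 4-regular pairing on $k$ spins, with independent fair signs on its bonds. Let $F_k$ be the minimum number of violated bonds, and define
$$
\lambda=\lambda(z)=\lim_{k\to\infty}\big(\mathbb E\,z^{F_k}\big)^{1/k}.
$$

**Proposition 1.** For $0<z<1$ the limit exists, and
$$
\frac{1+z}{2}<\frac{1+z}{2}\left[\frac{1+3z}{(1+z)^2}\right]^{3/10}\le\lambda<1,\qquad \lambda\le\frac{(1+z)^2}{2}.\tag{2}
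$$
Moreover $\phi=\lim \mathbb EF_k/k$ exists, and $(1-\lambda)/(1-z)\to\phi$ as $z\to1$.

**Theorem 1.** For $T=2$, w.h.p. every admissible schedule has $\Delta\ge(1-\lambda-o(1))\,n/\ln b$, and some admissible schedule has $\Delta\le(1-\lambda+o(1))\,n/\ln b$.

We prove the lower bound here and the upper bound in Sec. IV. Proposition 1 is proved in Appendix A.

A *diagram* consists of ordered lines and of chords joining points on them. Each chord carries a bit $J$. We assign bits to the chord ends so that the two bits on each chord sum to $J$ modulo 2. Let $F$ be the least possible number of changes of bit between consecutive ends along the lines. Adding a chord raises $F$ by 0, 1 or 2.

The random diagram $\mathcal D$ has $M-o(M)$ lines, with *sites* $(\nu,i)$ for $1\le i\le\ell$. Independently, each site $(\nu,i)$ selects at most one site $(\nu',j)$ with $\nu'<\nu$, each with probability $\gamma$. The two are joined by a chord with $J=i+j+1$. Ends at the same site count as distinct points, ordered by their partners. Appendix A shows that
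$$
\mathbb E\,z^{F(\mathcal D)}=e^{-(1-\lambda)n+o(n)}.\tag{3}
$$

A *layout* assigns routes, specified by their half-edges, to some of the vehicles, with no node on more than two routes. We write $m$ for the number of routes, $L_\nu$ for their lengths and $H$ for their union. A layout is *realized* if $H\subset G$ and the routes have the requested endpoints. It is *short* if $\sum|L_\nu-\Lambda|\le C_1n$, for a sufficiently large constant $C_1$. By (1), every schedule with $\Delta\le2n/\ln b$ has a short layout.

Fix the served vehicles and their lengths. There are $NKb^{L-1}$ walks of length $L\ge1$, and each request has probability $N^{-2}$. Hence, for any $g\ge0$,
$$
\mathbb E\sum_{\text{realized layouts}}g\ \le\ (K/b)^m\,b^{\sum(L_\nu-\Lambda)}\ \mathbb E_{\rm w}[\,g;\ \text{the walks form a layout}\,].\tag{4}
$$
Here $\mathbb E_{\rm w}$ refers to independent uniform walks of these lengths on the random graph. Short layouts allow only $e^{O(M\ln\mu)}=e^{o(n)}$ choices of vehicles and lengths. In particular, the expected number of realized short layouts is $e^{O(n)}$.

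**Lemma 1.** Suppose that $m=M-o(M)$ and that the lengths are those of a short layout, all at least $\ell$. Let $\Phi$ be the least number of waits in a valid timetable at $T=2$, or $\infty$ if there is none. Then
$$
\mathbb E_{\rm w}[z^\Phi;\ \text{layout}]\le e^{-(1-\lambda)n+o(n)}.
$$
The probability that the walks are disjoint paths is at most $e^{-n+o(n)}$.

The lemma is proved in Appendix B.

*Proof of the lower bound.* Take an admissible schedule with $\Delta\le2n/\ln b$. By (1), only $o(M)$ requests have distance below $\ell$. Discarding them does not increase $\Delta$. Apply (4) with $g=b^{-\sum(L_\nu-\Lambda)}z^\Phi$, and sum over vehicles and lengths. By Lemma 1 and Markov's inequality, w.h.p. every realized layout of this kind satisfies
$$
\sum_\nu(L_\nu-\Lambda)+w_s\Phi\ge(1-\lambda)\,n/\ln b-o(n).
$$
Now use (1). ∎

## IV. Optimization algorithm

An extra step of length multiplies the number of candidate routes by $b$. We need to show that these candidates can be spent on any sufficiently stable preference about whom to meet.

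A *state* consists of the following data.

* A short layout with $m\ge\epsilon M$ routes.
* A set $\Omega$ of $m\ell$ *marks*, containing a set $\Omega_0$ of at least $(1-\rho^{1/4})m\ell$ nodes. Each node of $\Omega_0$ is interior to one route and lies on no other.
* A positive function $f$ of *records* $\xi\in(\Omega\cup\{\emptyset\})^\ell$, such that replacing an entry $\emptyset$ by a mark multiplies $f$ by a factor in $[z^2,1]$.

Let $\bar f$ be the mean of $f$ when the entries are independent and equal each mark with probability $\gamma$. The empty record maximizes $f$, so $f\le(1-p_m)^{-\ell}\bar f\le e^{\mu}\bar f$.

A *stretch* of a walk is a maximal run of its nodes in $H$. A walk $v_0,\dots,v_\ell$ is *clean* if its ends lie outside $H$, each stretch follows a route inside $\Omega_0$, and different stretches are at distance at least 2 in $H$. Its record has $\xi_i=v_i$ if a stretch begins at step $i$, and $\xi_i=\emptyset$ otherwise.

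**Proposition 2.** W.h.p., the following hold uniformly over realized short layouts.

(a) All but $o(N^2)$ pairs of nodes are joined by a route that avoids $H$ and has length at most $\Lambda+p_m\ell/\ln b+O(\epsilon\mu)$.

(b) Suppose that $e^{o(\rho N)}$ states are specified in advance for each layout. In each state, all but $o(N^2)$ pairs are joined by a route of length
$$
L\le\Lambda+\log_b\big[f(\xi)/\bar f\,\big]+O(\epsilon\mu).\tag{5}
$$
This route comes from a clean walk with record $\xi$ by adding and deleting $O(\sqrt\rho\Lambda)$ steps at its ends, all outside $H$.

The two parts are proved in Appendices C and D.

*Proof of the upper bound in Theorem 1.* We choose the routes one at a time, and the timetable at the end. Number the served vehicles consecutively. Their records will be the selections made by successive lines of $\mathcal D$, taken with $M$ lines. Let
$$
V_m=\mathbb E\big[z^{F(\mathcal D)}\ \big|\ \text{the first $m$ records}\big].
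$$

The first $\epsilon M$ served vehicles receive routes from Proposition 2(a). Their records are empty, so $V_m$ does not decrease. Their sites are the first $\ell$ nodes after the origin.

For each later vehicle we use Proposition 2(b). The marks are the sites of the earlier lines. We let $f(\xi)$ be the value of $V_{m+1}$ when the next record is $\xi$, so that $\bar f=V_m$. The node $v_i$ of the clean walk, if it remains on the route, represents the site $(m+1,i)$. The set $\Omega_0$ consists of the nodes that represent sites, omitting endpoints, shared nodes, and neighbors in $H$ of shared nodes. At most $\rho^{3/2}N$ nodes are shared (Lemma 2 in Appendix B), so $\Omega_0$ is large enough.

We decline a request if the proposition supplies no route for it, or if its distance is below $\Lambda-\mu$. Every chosen route then has $|L-\Lambda|=O(\mu)$, so the layout stays short. The state is determined by the layout and one index offset per route. This gives at most $\Lambda^M=e^{o(\rho N)}$ states per layout, as required. Each request is independent of $G$ and of the past, so w.h.p. only $o(M)$ are declined.

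Let $F$ be the energy of the final diagram. Further chords cannot lower it, so the last value of $V_m$ is at most $z^F$. The bounds (5) telescope, and give
$$
\sum_\nu(L_\nu-\Lambda)+w_sF\le-\log_bV_0+O(\epsilon n).\tag{6}
$$

It remains to construct a timetable. Take an optimal assignment of bits. If the end at site $(\nu,i)$ has bit $x$, let vehicle $\nu$ reach that site at time $i+x$ modulo 2, and let it cross the stretch without waiting. The chord constraint puts the two vehicles in opposite slots at the first node of the stretch. Both slots alternate along the stretch, so they remain opposite.

By construction, consecutive shared stretches on any route are separated by an unshared node, and origins are unshared. Each change of bit is therefore realized by one wait, and at most one more wait is needed at each origin. The timetable has at most $F+M$ waits. Equations (1), (3) and (6) complete the proof. ∎

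The construction never revises a route; only the waits are coordinated afterwards. We do not claim that it runs in polynomial time.

## V. Results

An *online rule* knows $G$ and receives the requests one at a time, in an order independent of them. It must decline each vehicle, or fix its route and timetable irrevocably, before seeing the next. *Greedy search* assigns a cheapest available path, and declines the vehicle if there is none with delay at most $\mu$.

**Theorem 2.** Let $T=2$. For every online rule, w.h.p. its schedule, if admissible, has
$$
\Delta\ge\Big(\frac{1-z}{2}-o(1)\Big)\frac{n}{\ln b}.
$$
The same holds for the best of $e^{o(n)}$ runs in random orders. W.h.p. a single run of greedy search is admissible and attains this bound.

*Proof.* Put $d_m=p_m\ell(1-z)/(2\ln b)$. Suppose that the current layout is short and regular in the sense of Appendix B, with $m\ge\epsilon M$. Choose an occupied slot $s(v)$ at every node of $H$. A walk that enters $H$ at node $v$ on step $i$ sees the bit $s(v)+i$. Let $\chi$ count the changes between consecutive bits seen in its first $\ell$ steps. A vehicle following this walk waits at least $\chi$ times. Lemma 5 in Appendix C gives, for a uniform walk,
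$$
\mathbb E\,z^\chi\le b^{-(1-\epsilon)d_m}.\tag{7}
$$

Call the next request *lucky* if it can be served at cost at most $\Lambda+x$, where $x=(1-2\epsilon)d_m$. Routes shorter than $\Lambda-\mu$ contribute $O(b^{-\mu})$ to the probability of this event. Each of the $O(\mu)$ other lengths $L$ exceeds $\ell$ and contributes at most
$$
2b^{L-\Lambda}\,\mathbb P(w_s\chi\le\Lambda+x-L)\le2b^x\,\mathbb Ez^\chi\le2b^{-\epsilon d_m}.
$$
The conditional probability of luck is thus at most $e^{-c\mu}$. More than $\epsilon M$ lucky requests occur with probability at most $2^Me^{-c\epsilon\mu M}\le e^{-c'n}$, which permits a union bound over $e^{o(n)}$ runs.

W.h.p. all realized short layouts are regular, and a schedule whose layout is not short already has large delay. Summing the costs of the requests that were not lucky, and using (1), gives the lower bound.

For greedy search, the layout is short and there are $O(n)$ waits. Each layout therefore has $e^{o(\rho N)}$ possible timetables. Given a timetable, divide the unshared interior nodes at which nobody waits into two classes by their occupied slot. Slots alternate between waits, so each class has $m\ell/2+O(\rho^{3/2}N)$ nodes. Trim or pad each class to exactly $m\ell/2$ marks, and take $f=z^\chi$. The bits of a random record are then independent and fair, so
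$$
\bar f\ge[1-p_m(1-z)/2]^\ell .
$$
The route in (5) can be driven with at most $\chi+1$ waits, at total cost at most $\Lambda+d_m+O(\epsilon\mu)$. Proposition 2(a) covers $m<\epsilon M$. Since $d_m<3\mu/4$, all but $o(M)$ requests are accepted within these bounds. Each remaining accepted request adds delay at most $\mu$. Summing over $m$ completes the proof. ∎

**Theorem 3.** For $T=1$, w.h.p. every admissible schedule has $\Delta\ge(1-o(1))\,n/\ln b$, and greedy search is admissible and attains this bound.

*Proof.* The routes must be disjoint. The lower bound follows as in Sec. III from the last statement of Lemma 1. For the upper bound, sum Proposition 2(a) over $m$. The greedy cap is respected because $(1-2/K)/\ln b<1$. ∎

In units of $\dfrac{K-2}{2K\ln(K-1)}\,\rho^2N$, the leading delays are as follows.

| | Greedy search and best online rule | Optimum |
|---|---|---|
| $T=1$ | $1$ | $1$ |
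| $T=2$ | $(1-z)/2$ | $1-\lambda(z)$ |

In this limit the static excess length is quadratic in the load, a term absent from the finite-size fit of [2].

At $T=2$, coordination removes the fraction $1-2(1-\lambda)/(1-z)$ of the greedy delay. By (2), this fraction is positive for every $w_s>0$ and tends to zero as $w_s\to\infty$. For $K=3$ and $w_s=1$ it is at least 9.6%.

As $w_s\to0$, the fraction tends to $1-2\phi$ for every $K$. The numerical ground-state energy $2\phi-2=-1.472(1)$ of the 4-regular spin glass [11] puts this at about 47%. These percentages refer to the delay; the relative saving in total travel time is of order $\rho$.

## VI. Summary

We found the leading delay of optimal and online routing on random regular graphs in the dilute regime, for periods one and two, with $o(M)$ vehicles declined. To this order, coordination gains nothing in the static problem. At period two it gains a constant factor, determined by a spin glass on the graph of encounters. The full gain is available to a planner who chooses routes online and may revise only the waits. The delay at longer periods and at fixed positive load is not determined here.

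## Appendix A: The spin-glass constant

We use a comparison rule. Suppose $F\ge F'-CD$, where $F',D\ge0$, $\ln\mathbb Ez^{F'}\ge-O(n)$, and $\ln\mathbb Ee^{tD}=o(n)$ for every fixed $t$. Hölder's inequality, with exponent tending to 1, gives
$$
\ln\mathbb Ez^F\le\ln\mathbb Ez^{F'}+o(n).\tag{8}
$$

*Existence.* Let $\Psi(x)=\mathbb Ez^F$ for one line carrying a Poisson number of chords, of mean $x$, with uniform ends and fair bits. Take two lines of lengths $x_1,x_2$ with uniform measures $u_1,u_2$. Put $x=x_1+x_2$ and $u=(x_1u_1+x_2u_2)/x$. Interpolate the chord intensity linearly from $x_1u_1^{\otimes2}+x_2u_2^{\otimes2}$ to $xu^{\otimes2}$.

View bit assignments as step functions on the lines. Write $s\sim_jt$ if the sum of the bits at $s$ and $t$ is the same in all valid assignments with fewer than $F+j$ jumps. This is an equivalence relation. Adding a chord $(s,t)$ with a fair bit multiplies $z^F$, on average, by
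$$
1-\tfrac12\sum_{j=1}^2(z^{j-1}-z^j)\,\mathbf 1[s\sim_jt].
$$
Every equivalence class $S$ satisfies $xu(S)^2\le x_1u_1(S)^2+x_2u_2(S)^2$. Hence $\mathbb Ez^F$ is nondecreasing along the interpolation. Joining the two lines costs at most one jump, so
$$
\Psi(x_1+x_2)\ge z\,\Psi(x_1)\Psi(x_2).
$$
By Fekete's lemma, $\Psi(x)=e^{-(1-\lambda)x+o(x)}$ for some $\lambda\in[z^2,1]$.

Let $a_k=\mathbb Ez^F$ for exactly $k$ chords. Then $\sum_ka_kx^k/k!=e^{\lambda x+o(x)}$. Taking $x=k/\lambda$ gives $a_k\le\lambda^ke^{o(k)}$. The sum is therefore carried by $k=(\lambda+o(1))x$, and some such $k$ has $a_k\ge\lambda^ke^{-o(k)}$. Since $z^2\le a_{k+1}/a_k\le1$, we obtain $a_k^{1/k}\to\lambda$.

*The 4-regular graph.* Give the ends independent fair bits, and let $J$ be their sum on each chord. A valid assignment flips both ends of a chord or neither. The chords are thus spins, and consecutive ends form bonds with independent fair signs.

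In a 4-regular pairing, group the half-edges of each spin into two pairs, and trace the resulting circuits. When a circuit closes, restart at a uniform unvisited pair. The $2k$ pairs are visited in uniform order, so the graph differs from that of the one-line diagram in $O(D)$ bonds, where $D$ is the number of circuits. This $D$ is a sum of independent Bernoulli variables with means $1/(2j-1)$, $j\le2k$. Applying (8) in both directions identifies $\lambda$ with the constant of Sec. III.

*Equation (3).* Take the Poisson diagram of mean $\gamma(m\ell)^2/2$, where $m$ is the number of lines of $\mathcal D$. Cut it into $m$ lines of $\ell/2$ equal cells each, which changes $F$ by at most $M$. Each cell contains two sites. Give every end a fair bit, place it at the site of that parity in its cell, and let $J$ be one plus the sum of the two bits. Each pair of distinct sites now receives an independent Poisson number of chords, of mean $\gamma$.

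There are three discrepancies with $\mathcal D$.

1. Chords within one line form a Poisson variable of mean $O(\mu)$.
2. Ends sharing a cell may change order. Expose the chords in turn. Among the first $Cn$, each meets an occupied cell with probability $O(C\rho)$. The event that there are more than $Cn$ chords contributes at most 1 to a fixed exponential moment, once $C$ is large.
3. At each site a Poisson count must be replaced by a Bernoulli count of the same mean $O(\rho)$. These replacements are independent, and each discrepancy has exponential moment $1+O_t(\rho^2)$.

Each total discrepancy $D$ has $\ln\mathbb Ee^{tD}=o(n)$, so (8) yields (3).

*The bounds.* Order the chords by their first ends. Set each spin by the majority of its $d$ bonds to earlier spins. Given the graph, the numbers of violated bonds at different spins are independent, with generating functions
$$
c_1=1,\qquad c_2=\tfrac{1+z}2,\qquad c_3=\tfrac{1+3z}4,\qquad c_4=c_2c_3 .
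$$
The position $s\in[0,1]$ of a first end has density $2(1-s)$. Given $s$, the number $d$ is asymptotically $1+\mathrm{Bin}(3,s)$. The values $d=1,2,3,4$ thus have frequencies $0.4,0.3,0.2,0.1$, and the expected number of loops is bounded. Jensen's inequality gives $\lambda\ge c_2^{2/5}c_3^{3/10}$, which is the lower bound in (2).

Summing over all $2^k$ spin configurations gives $\lambda\le2c_2^2$. Hence $\lambda<1$ for small $z$, and $\lambda(z^\theta)\le\lambda(z)^\theta$ for $0<\theta<1$ extends this to all $z<1$. Finally, bounded differences over the chords give $\ln a_k=\mathbb EF\ln z+O(k\ln^2z)$, while $\mathbb EF=\mathbb EF_k+O(\ln k)$. This proves the statements about $\phi$. ∎

## Appendix B: Counting layouts

A *port* is a half-edge at a node of $H$ that does not belong to an edge of $H$. Put $t_N=\lfloor\frac1{20}\log_K(1/\rho)\rfloor$. A layout in $G$ is *regular* if:

* $G$ is simple and satisfies (G1) of Appendix C;
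* at most $\rho^{3/2}N$ nodes lie on two routes;
* at most $\rho^{5/4}N$ ports start a walk that returns to $H$ within $t_N$ steps.

**Lemma 2.** W.h.p. every realized short layout is regular.

*Proof.* Expose the independent walks of (4) in order, together with the pairings they use. Stop if a walk repeats a node or a node is visited a third time. A start or a newly paired edge leads to a visited node with probability $O(\rho)$. After one step along an old edge, each further step is old with probability at most $1/b$.

The number of revisits is therefore dominated by a sum of $\mathrm{Bin}(2\rho N,O(\rho))$ independent variables with geometric tails. It exceeds $\rho^{3/2}N$ with probability at most $e^{-c\rho^{3/2}N}$.

Next condition on $H\subset G$ and expose the $t_N$-neighborhood of $H$. This uses $O(\rho^{0.95}N)$ pairings, each of which hits a node already seen with probability $O(\rho^{0.95})$. There are more than $\rho^{3/2}N$ hits with probability at most $e^{-\rho^{3/2}N}$. Every returning walk uses a hit, and each hit accounts for $O(\rho^{-1/20})$ ports.

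Since $\rho^{3/2}N\gg n$, both estimates survive the sum (4). ∎

*Proof of Lemma 1.* Use the same exposure, and stop also when the revisits exceed $\rho^{3/2}N$. That event has negligible probability, as just shown. Identify $(\nu,i)$ with the node reached on step $i$ of walk $\nu$. Call a site of an earlier walk *intact* if its node has been visited only once so far.

An intact site has at least $K-2$ unpaired half-edges. A step along an unpaired half-edge therefore reaches each intact site with probability at least $\gamma$. We can thus couple the walks with $\mathcal D$ so that each selected chord joins two visits to one node, unless the step uses an old edge or the selected site is not intact. Call these exceptional chords *lost*, and let $D$ count them up to the stopping time.

There are $O(\rho^{3/2}N)$ old steps and sites that are not intact. The conditional probabilities of loss therefore sum to $O(\gamma M\ell\rho^{3/2}N)=O(\sqrt\rho\,n)$, and $\ln\mathbb Ee^{tD}=o(n)$.

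Given a valid timetable, assign to site $(\nu,i)$ its arrival time minus $i$, modulo 2. These bits satisfy every chord that is not lost, and they change only at waits. Hence $\Phi\ge F(\mathcal D)-2D$ unless the exposure was stopped. Equations (3) and (8) give the first claim.

If the walks are disjoint paths, then $\mathcal D$ has no chord, because its first chord would force a revisit. This has probability $e^{-n+o(n)}$. ∎

## Appendix C: Walks in the remaining network

W.h.p. $G$ has the following properties.

* **(G1)** Every adjacency eigenvalue other than the top one has modulus at most $\sigma=2\sqrt b+1/\Lambda$.
* **(G2)** At most $N^{3/2}$ walks of length at most $1.1\Lambda$ repeat a node.
* **(G3)** At most $N^{1-\sqrt\rho/2}b^\ell$ walks of length $\ell$ share both endpoints with another such walk.

Property (G1) follows from [12, Theorem 1.1], which gives the bound $2\sqrt b+N^{-2/3+o(1)}$. The other two are first-moment bounds. A walk of length $t=O(\Lambda)$ repeats a node with probability $O(t^2/N)$. If a path shares its endpoints with a second walk, that walk leaves the path and later hits a visited node. This has probability $O(\ell^2b^\ell/N)$.

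Let $P$ be the transition matrix of the walk on directed edges, and $\Pi$ the projection on constants. By [13, Proposition 3.1], $bP$ is unitarily block diagonal. Its blocks are $b$, scalars $\pm1$, and bounded triangular $2\times2$ blocks whose diagonal entries solve $\theta^2-a\theta+b=0$ for a nontrivial adjacency eigenvalue $a$. Thus (G1) implies
$$
\|P^t-\Pi\|\le Ce^{-ct}.\tag{9}
$$

The *bulk* is the graph obtained by deleting the nodes of $H$.

**Lemma 3.** Assume (G1), and let $H$ have $hN$ nodes, with $h$ small. There is a set $W$ of $(1-O(h))N$ bulk nodes, determined by the bulk alone, such that nonempty sets $S,S'\subset W$ are at bulk distance at most
$$
\big(1+Ch+C/\Lambda\big)\log_b\frac{N^2}{|S||S'|}+C .
$$

*Proof.* The adjacency matrix $\mathsf A$ of the bulk has top eigenvalue $\theta\ge K(1-2h)$. By interlacing, its other eigenvalues lie in $[-\sigma,\sigma]$. Extend its nonnegative unit top eigenvector $\varphi$ by zero. Its Rayleigh quotient in $G$ is $\theta$, so (G1) gives $\|\varphi-N^{-1/2}\mathbf 1\|^2=O(h)$. Let $W=\{\varphi\ge\frac12N^{-1/2}\}$.

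If the distance exceeds $r$, the Chebyshev polynomial $T_r$ satisfies
$$
0=\langle\mathbf 1_S,T_r(\mathsf A/\sigma)\mathbf 1_{S'}\rangle\ge T_r(\theta/\sigma)\frac{|S||S'|}{4N}-\sqrt{|S||S'|}.
$$
Now use $T_r(\theta/\sigma)\ge\frac12b^{(1-Ch-C/\Lambda)r/2}$. ∎

With $H$ empty and $S$ a single node, the lemma gives $\mathbb P(\operatorname{dist}>\Lambda+j)=O(b^{-j})$ for $0\le j\le\Lambda+O(1)$, and diameter at most $2\Lambda+O(1)$. Counting walks gives $\mathbb P(\operatorname{dist}<\Lambda-j)=O(b^{-j})$. Markov's inequality then proves (1).

**Lemma 4.** Assume (G1)–(G3), and let the layout be short. Let $\mathcal P$ be a set of walks of length $\ell$ with both ends in $W$, forming a fraction $1/Q\ge e^{-O(\mu)}$ of all such-length walks in $G$. Then all but $o(N^2)$ pairs are joined by a route of length at most $\Lambda+\log_bQ+o(\mu)$. It is obtained from a member of $\mathcal P$ by changing $O(\sqrt\rho\Lambda)$ bulk steps at its ends.

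*Proof.* By (G3), $\mathcal P$ has at least $Nb^\ell/(2Q)$ distinct pairs of endpoints. Each starting node has at most $2b^\ell$ ends. Discard the starts with fewer than $b^\ell/(4Q)$ ends, and group the others dyadically. We obtain a set $S$ of starts, each with at least $d$ ends, where $|S|d\ge Nb^\ell/O(\mu Q)$.

Put $g=e^{\sqrt\mu}$. By Lemma 3, all but $N/g$ nodes of $W$ are within $(1+C\rho)\log_b(gN/|S|)+C$ of $S$. For each start in $S$, all but $N/g$ nodes of $W$ are within $(1+C\rho)\log_b(gN/d)+C$ of one of its ends. The two connections have total length at most $\Lambda-\ell+\log_bQ+o(\mu)$.

Concatenate the pieces and erase backtracking, which removes only bulk edges. By (G2), the result is self-avoiding for all but $N^{3/2}$ pairs. ∎

An *entry* is a step that arrives at $H$ through a port. For a walk started along a directed edge $e$ at time 0, let $\tau\ge1$ be the time of the next entry and $v_t$ the node reached at time $t$.

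**Lemma 5.** For a short regular layout with $m\ge\epsilon M$, Eq. (7) holds. Put $p=p_m$ and $R=\lceil p^{-1/4}\rceil$, and fix $A$. All but a fraction $o(1)$ of all directed edges, and of those leaving $H$ through a port, are *typical*, meaning that
$$
\sum_{t\le3A/p}\big|\mathbb P_e(\tau=t)-pe^{-pt}\big|=o(1),\qquad
\mathbb P_e(\tau>t,\ v_t\in W)=e^{-pt}+o(1),\tag{10}
$$
the latter uniformly for $R\le t\le3A/p$.

*Proof.* A step of the stationary walk is an entry with probability $(1+o(1))p$. Given an entry or an exit at time 0, the probability of an entry at time $t\geq1$ is at most $2p+Ce^{-ct}$, by (9). For fixed $t$ it is $o(1)$, by regularity. Its sum over $t\le2p^{-1/2}$ is therefore $o(1)$.

Split an interval of length $O(1/p)$ into blocks of even length close to $p^{-1/2}$, separated by gaps of length $R$. W.h.p. the gaps contain no entry. A block contains two entries with probability $o(p^{1/2})$. It contains one entry with a prescribed bit $s(v_t)+t$ with probability $(\frac12+o(1))p^{1/2}$. By (9), expectations of products of $[0,1]$-valued functions of the blocks factorize up to $o(1)$. On the scale $1/p$, the entries thus converge to a unit Poisson process with independent fair bits.

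For a block of length $A'/p$, it follows that $\mathbb Ez^\chi\le2e^{-A'(1-z)/2}+o(1)$. Let $\mathsf T$ be the transition matrix across this block, weighted by $z^\chi$. Then $\|\mathsf T\|\le1$, so (9) gives $\|P^R\mathsf TP^R\|\le3e^{-A'(1-z)/2}$. Multiplying over blocks, with $A'$ large, proves (7).

For (10), the first paragraph shows that $\mathbb P_e(\tau\le2R)=o(1)$ for almost all $e$ of either kind. Consider an event depending only on times from $R$ onward. By (9), its probability from $e$ is within $p^2$ of its stationary probability, except for a fraction $Cp^{-4}e^{-cR}$ of the edges. Apply this, for every $t\le3A/p$, to three events:

* no entry in $[R,t]$;
* no entry in $[R,t-R]$, and an entry at $t>2R$;
* $v_t\notin W$.

Their stationary probabilities are $e^{-pt}+o(1)$, $(e^{-pt}+o(1))p$ and $o(1)$, and the total exceptional fraction is $o(p)$. The second event bounds $\mathbb P_e(\tau=t)$ from above, while the first fixes the total mass. This proves (10). ∎

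*Proof of Proposition 2(a).* For $m<\epsilon M$, apply Lemma 3 with $h\le2\epsilon\rho$, $|S|=1$ and $|S'|\ge Ne^{-\sqrt\mu}$.

Otherwise fix $A$ large. Let $S_0$ contain the edges that are not typical or do not point into $W$. Let $S_{j+1}$ contain $S_0$ and all $e$ with $P^t(e,S_j)>e^{-3A}$ for some $t\in[A/p,2A/p]$. As long as $|S_j|=o(N)$, Eq. (9) and Chebyshev's inequality give $|S_{j+1}|\le|S_0|+|S_j|/2$. Hence the increasing union $S_\infty$ has size $o(N)$.

From outside $S_\infty$, the walk avoids $H$ for $t$ steps and ends outside $S_\infty$ with probability at least $e^{-pt}/2$. Divide $\ell$ into blocks of such lengths. A fraction at least $\frac12e^{-p\ell}2^{-\mu/A}$ of all walks then avoid $H$ and have both ends in $W$. Apply Lemma 4. ∎

## Appendix D: Exchanging length for favorable encounters

Fix a state, and put $p=p_m$. Let $Y$ be the average of
$$
f(\xi)\,\mathbf 1[\text{the walk is clean and } v_0,v_\ell\in W]
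$$
over all walks of length $\ell$ in $G$.

**Lemma 6.** There is $c>0$, independent of the state, such that for large $N$
$$
\mathbb P\big(\text{the layout is regular and } Y<e^{-\epsilon\mu}\bar f\ \big|\ H\subset G\big)\le e^{-c\rho N}.
$$

*Proof.* Suppose that along some sequence of states this event has probability $e^{-o(\rho N)}$. We show that $Y$ is large on average even after conditioning on it.

*Step 1: presampling.* Condition on the pairings within the bulk and those between two ports, choosing them so that the probability remains this large. What is left is a uniform bijection $\pi$ from the unpaired bulk half-edges, called *stubs*, to the remaining ports. There are $q\asymp\rho N$ of each, and by regularity they include almost all ports.

Let $\mathsf Q$ be the law of $\pi$ given the event in the lemma, and $\mathsf U$ the uniform law. Then $\mathsf Q\le e^{\eta^2q}\,\mathsf U$ for some positive $\eta\to0$. Following [9], choose a maximal partial bijection $\pi_0$ with
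$$
\mathsf Q(\pi\supset\pi_0)\ge e^{\eta|\pi_0|}\,\mathsf U(\pi\supset\pi_0).
$$
Then $|\pi_0|\le\eta q$. Call its half-edges *frozen*, and condition both laws on $\pi\supset\pi_0$. By maximality, any further $j$ pairs have $\mathsf Q$-probability at most $e^{\eta j}$ times their $\mathsf U$-probability. The same bound holds for every outcome of a randomized experiment that looks up at most $j$ values of $\pi$ or $\pi^{-1}$.

A *launch* is a directed bulk edge, or a stub traversed into the bulk. For a launch, the quantities in (10) depend only on the bulk. Lemma 5 applies to them, because some completion $\pi$ is regular. Fix a large constant $A$. Call a launch *good* if it is typical and not frozen, and its walk exits through a frozen stub within $A/p$ steps with probability at most $\sqrt\eta$.

Almost all launches of each kind are good. Indeed, the last probability has mean $O(\eta)$, by stationarity for bulk edges and by time reversal for stubs. Also, by (9), the probability of exiting through any given stub at a time in $[1/(Ap),A/p]$ is $o(1)$.

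*Step 2: a tree of trials.* Fix a good bulk edge pointing into $W$ as the root, at time 0. Each vertex of the tree is a walk up to some time $s$, ending in a good launch. It is *terminal* if $s\ge\ell-3A/p$. From every other vertex we make $B$ trials, where $B$ is a large constant.

A trial continues the walk to its exit stub $y$, reached after $\tau$ steps, and looks up $u=\pi(y)$. It continues in $H$ until it leaves through a port $u'$, and looks up the new launch $\pi^{-1}(u')$, reached at time $s'$. The trial is aborted as soon as one of the following occurs:

1. $\tau\notin[1/(Ap),A/p]$;
2. $y$ is frozen, is the stub of the current launch, or is the exit of an earlier trial from this vertex;
3. the stretch leaves $\Omega_0$ or has more than $A$ nodes;
4. $u'$ is frozen or paired with a port, or the new launch is not good.

Write $f_s$ for the conditional mean of $f$ given the record up to time $s$, under the law defining $\bar f$. A completed trial creates a child of weight
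$$
r=e^{\epsilon p\tau}f_{s'}/f_s .
$$
An aborted trial has $r=0$. Since $f_{s+1}\le f_s/(1-p)$, the weights are bounded by a constant $C_A\ge2$. The depth of the tree is at most $A\mu$, so it has $N^{o(1)}$ vertices. Terminal vertices satisfy $A/p\le\ell-s\le3A/p$.

*Step 3: clashes.* A *clash* occurs if the answers to two look-ups, or an answer and the root, lie within distance $3A/p$. Distance is measured in the bulk for stubs and in $H$ for ports. Balls of this radius have size $N^{o(1)}$, because $1/p=o(\Lambda)$.

Each queried half-edge is within distance $A/p$ of the preceding answer on its branch, or of the root. Together with rule 2, this shows that no pair of $\pi$ is looked up twice before the first clash. Until then, under $\mathsf U$, each answer is uniform over $(1-o(1))q$ possibilities.

Any clash can be detected by running just two branches, which takes $O(\mu)$ look-ups. For given branches it has $\mathsf U$-probability $N^{-1+o(1)}$, and therefore also $\mathsf Q$-probability $N^{-1+o(1)}$. A union bound shows that under $\mathsf Q$ the tree has no clash w.h.p. In that case the stretches on each branch are separated as cleanliness requires.

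*Step 4: the mean weight.* Under $\mathsf U$ and before a clash, let $v$ be the node of $u$. On the window in rule 1, Eq. (10) shows that the law of $(\tau,v)$ is within $o(1)$ in total variation of $(1-p)^{\tau-1}\gamma$. This is the law of the next mark in a random record.

Multiplying that law by $f_{s+\tau}/f_s$ gives the law of the next mark in a record tilted by $f$. In the tilted record, each entry is a mark with conditional probability between $z^2p$ and $p$. The tilted probability of the window is therefore at least $1-1/A-e^{-z^2A}-o(1)$, and that of $\tau>1/(2p)$ is at least $1/2$.

Moreover $f_{s'}\ge f_{s+\tau}$, since the entries in between are empty. A stretch inside $\Omega_0$ is too long with conditional probability at most $2b^{-A}$. The other reasons for aborting have probability $o(1)$: this follows from Step 1 and the fact that each port $u'$ can follow only $O(A)$ ports $u$. For $A$ large, we conclude that
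$$
\mathbb E_{\mathsf U}[\,r\mid\text{all earlier trials}\,]\ge1+\epsilon/6.
$$
For this estimate only, we set $r=C_A$ once a clash has occurred.

Call a nonterminal vertex *healthy* if its weights sum to at least $B(1+\epsilon/12)$. By Azuma's inequality, the conditional $\mathsf U$-probability that it is unhealthy, without a clash, is at most $e^{-c_*B}$. The constant $c_*>0$ does not depend on $B$.

*Step 5: survival.* Declare terminal vertices *alive*. Any other vertex is alive if it is healthy and at most one of its children is not alive. For $B\ge12C_A/\epsilon$, the living children of a living nonterminal vertex have total weight at least $B$.

If the root is not alive, there is a binary subtree all of whose leaves are unhealthy. With $j$ leaves, there are at most $4^jB^{2j}$ choices for this subtree. Each can be tested with at most $4Bj$ look-ups, taking parents before children. Therefore
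$$
\mathsf Q(\text{root not alive, no clash})\le\sum_{j\ge1}\big(4B^2e^{(4\eta-c_*)B}\big)^j\le\tfrac14
$$
for $B$ and then $N$ large.

Thus with $\mathsf Q$-probability at least $1/2$ there is no clash and the root is alive. On this event the weights telescope along each branch, and
$$
\sum_{\text{terminal vertices}}B^{-\text{depth}}f_s\ge e^{-\epsilon p\ell}\bar f.\tag{11}
$$

*Step 6: return to $Y$.* For fixed $\pi$, a given sequence of trial indices produces a given walk with at most its nonbacktracking probability. No terminal walk is a prefix of another. By (10), a terminal walk continues to time $\ell$ without another entry, and ends in $W$, with probability at least $e^{-3A}/2$. Its completed record then has $f(\xi)\ge f_s$.

Take expectations in (11), counting only branches whose stretches are separated, and average over the roots. This gives
$$
\mathbb E_{\mathsf Q}Y\ge\tfrac15e^{-3A}e^{-\epsilon p\ell}\bar f>e^{-\epsilon\mu}\bar f,
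$$
since $p\ell\le(1-2/K)\mu$ and $\mu\to\infty$. This contradicts the definition of $\mathsf Q$. ∎

*Proof of Proposition 2(b).* The expected number of states on realized short layouts is $e^{O(n)+o(\rho N)}=e^{o(\rho N)}$. By Lemmas 2 and 6, w.h.p. all of them have $Y\ge e^{-\epsilon\mu}\bar f$.

Walks with $f<e^{-\epsilon\mu}\bar f/2$ contribute at most half of $Y$. The remaining values of $f$ occupy $O(\mu)$ dyadic intervals. One interval therefore gives a set of clean walks with ends in $W$, forming a fraction $1/Q$ of all walks, on which
$$
Q\le O(\mu)\,e^{\epsilon\mu}f(\xi)/\bar f\le e^{O(\mu)}.
$$
Lemma 4 yields (5). ∎
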